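# Signs Suffice: A Short Proof That ExpressivE Is Fully Expressive

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge graph embedding models predict missing triples, and a basic requirement on such a model is that it can represent every graph. Pavlović and Sallinger (2023) proved this for ExpressivE in $O(|E||R|)$ dimensions, where $E$ and $R$ are the sets of entities and relations. Their proof needs (1) an induction over the false triples, (2) a long case analysis, and (3) extra dimensions for self-loops. We remove all three. The entity embeddings are the rows of the signed adjacency matrices with doubled diagonals, and the verification takes one identity and one triangle inequality. The construction uses $|E||R|$ dimensions. A separate short argument shows that this number is exactly optimal whenever $|E|>2|R|$.

## 1 Introduction

A knowledge graph (KG) records facts as triples $r_i(e_h,e_t)$, each linking two entities by a relation. A KG embedding model (KGE) represents entities and relations geometrically and uses this geometry to decide which triples are true.

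**Full Expressiveness.** A KGE is fully expressive if its geometry rules out no graph in advance. ExpressivE (Pavlović & Sallinger, 2023) represents relations by hyper-parallelograms. Its expressive power theorem, Theorem 5.1 of that paper, says that it is fully expressive in $O(|E||R|)$ dimensions.

**Challenge.** ExpressivE uses the same vector for an entity as head and as tail. Moving that vector to falsify one triple therefore disturbs many others. The original proof deletes triples from the complete graph one at a time and repairs the embedding after each deletion. Most of its length goes into checking these repairs (Table 1).

*Table 1: The two proofs of full expressiveness.*

| | Pavlović & Sallinger (2023, App. D) | This paper (App. A) |
|---|---|---|
| Construction | induction with a seven-step update | closed formula |
| Cases to verify | 12 for true and 3 for false triples | 2 in total |
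| Self-loops | separate stage | same computation |
| Dimensions | up to $2\lvert E\rvert\lvert R\rvert$ | $\lvert E\rvert\lvert R\rvert$ |

**Contribution.** We write the final embedding down directly.

- We give a **proof of full expressiveness in a few lines**. It covers all graphs, including those with self-loops, and every $d\ge |E||R|$. It uses only the definition of the model.
- As a supplement, we determine the **least dimensionality** at which ExpressivE is fully expressive. For $|E|\ge2$, it is $\min\{|E||R|,\binom{|E|}{2}\}$.

The original paper's results on inference patterns are independent of this theorem and are not treated here.

**Organization.** Section 2 fixes terminology, Section 3 reviews earlier work, and Section 4 recalls the model. Sections 5 and 6 explain and state the two theorems, and Section 7 concludes. The complete proofs are in Appendices A and B.

## 2 Knowledge Graphs and Expressiveness

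Let $E=\{e_1,\dots,e_n\}$ and $R=\{r_1,\dots,r_m\}$ be non-empty finite sets of entities and relations. A *graph* $G$ over $E$ and $R$ is any set of triples $r_i(e_j,e_k)$. Here $e_j$ is the *head* and $e_k$ is the *tail*. The triple is a *self-loop* if $j=k$.

**Expressiveness.** An embedding *captures* $G$ if the triples it makes true are exactly those of $G$. A KGE is *fully expressive in $d$ dimensions* if every graph over $E$ and $R$ is captured by some $d$-dimensional embedding. Such a KGE can in particular classify any disjoint sets of true and false triples correctly.

## 3 Related Work

**Functional and Bilinear Models.** TransE (Bordes et al., 2013) is not fully expressive (Kazemi & Poole, 2018). ComplEx (Trouillon et al., 2017) and SimplE (Kazemi & Poole, 2018) are fully expressive in $|E||R|$ dimensions. Reserving one dimension for each relation–entity pair, as we do, is a standard device from this line of work.

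**Spatial Models.** BoxE (Abboud et al., 2020) attains the same bound, and the original proof for ExpressivE builds on its inductive argument. BoxLitE (Lourenço et al., 2026) translates finite interpretations directly into box embeddings, again with a dimension for each relation–element pair. Both models give every entity two independent vectors, so they avoid the difficulty described in Section 1.

Charpenay and Schockaert (2024, Proposition 6) show that octagon embeddings, which have one vector per entity, capture every graph. Each of their octagons is the intersection of two ExpressivE parallelograms. Their result therefore gives an indirect route to the full expressiveness of ExpressivE: construct an octagon embedding, then duplicate every dimension. This comparison uses only the statement of their proposition. We have not examined its proof and claim no priority for avoiding induction as such.

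**This Work.** Our construction is closest to the *base case* of Pavlović and Sallinger's induction, which embeds the complete graph. In dimension $(i,k)$, they give $e_k$ the value 2 and all other entities the value 1, with centers 0, widths 4, and a slope of 2. We keep these magnitudes. Our observation is that inserting suitable signs, and setting the unneeded slopes to zero, already yields every graph.

The lower bound of Section 6 adapts the classical use of a deleted perfect matching to force large order dimension (Dushnik & Miller, 1941) or boxicity (Roberts, 1969). Convexity was used earlier to derive limitations of KGEs by Gutiérrez-Basulto and Schockaert (2018).

## 4 ExpressivE and Its Correlation Subspaces

This section recalls the model of Pavlović and Sallinger (2023).

**Representation.** An embedding gives each entity $e_j$ a vector $\mathbf e_j\in\mathbb R^d$. It gives each relation $r_i$ slopes $\mathbf r_i^h,\mathbf r_i^t\in\mathbb R^d$, centers $\mathbf c_i^h,\mathbf c_i^t\in\mathbb R^d$, and widths $\mathbf d_i^h,\mathbf d_i^t\in\mathbb R_{\ge0}^d$. We write $\mathbf v(q)$ for the entry of $\mathbf v$ in dimension $q$. The triple $r_i(e_j,e_k)$ is *true* iff, in every dimension $q$,

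$$|\mathbf e_j(q)-\mathbf c_i^h(q)-\mathbf r_i^t(q)\,\mathbf e_k(q)|\le \mathbf d_i^h(q),\tag{1}$$

$$|\mathbf e_k(q)-\mathbf c_i^t(q)-\mathbf r_i^h(q)\,\mathbf e_j(q)|\le \mathbf d_i^t(q).\tag{2}$$

**Parameter Interpretation.** In dimension $q$, the entity pair is a point $(\mathbf e_j(q),\mathbf e_k(q))$ of a plane, called the $q$-th *correlation subspace*. Each inequality describes a *band* between two parallel lines in this plane. The *region* of $r_i$ in dimension $q$ is the intersection of its two bands. It is always convex, and it is a parallelogram when the bands are not parallel.

## 5 Knowledge Capturing Capabilities

The idea is to let dimension $(i,k)$ decide all triples with relation $r_i$ and tail $e_k$. In this dimension, the *sign* of an entity $e_j$ records whether $r_i(e_j,e_k)\in G$. Its *magnitude*, 2 or 1, records whether $j=k$.

As the slope we take the value of $e_k$ itself. For the tail $e_k$, the product of slope and tail is then $(\pm2)^2=4$, whether or not the self-loop is present. This uses up the entire width 4, so the sign of the head decides the triple. For any other tail the product is $\pm2$, which leaves room for every head. Appendix A gives the formal proof.

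**Theorem 5.1 (Expressive Power).** *For every graph $G$ over $E$ and $R$ and every $d\ge|E||R|$, some $d$-dimensional ExpressivE embedding captures $G$.*

**Key Properties.** The following remarks on the construction are not needed for the proof.

1. *It is non-degenerate.* Distinct entities receive distinct vectors, and every region is a proper parallelogram $\{|x-sy|\le4,\ |y|\le4\}$ with $s\in\{0,\pm2\}$. All parameters are integers, so widths of $4.5$ capture the same graph with no point on a boundary.
2. *It fits bounded parameter ranges.* The implementation of ExpressivE passes entities, slopes, and centers through $\tanh$. Where $s=\pm2$, rewrite $|x-sy|\le4$ as $|y-x/s|\le2$ and use it as Inequality (2). Use the always satisfied $|x|\le4$ as Inequality (1). Dividing all entity vectors and widths by 4 then puts every entity, slope, and center entry in $[-\frac12,\frac12]$.

## 6 Space Complexity

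This section shows that the short proof wastes no dimensions when $|E|>2|R|$, as holds for the vocabularies of the standard benchmarks.

Suppose that a false triple becomes true under every change of its head and under every change of its tail. By convexity, a dimension can reject it only if both of its entities are extreme in that dimension. A dimension has only two extremes, so many such triples force many dimensions. Appendix B gives this argument, together with a matching construction for vocabularies with many relations.

**Theorem 6.1 (Minimal Dimensionality).** *Let $|E|\ge2$. ExpressivE is fully expressive in $d$ dimensions if and only if*

$$d\ \ge\ \min\left\{|E||R|,\ \binom{|E|}{2}\right\}.$$

*In particular, the bound of Theorem 5.1 is optimal whenever $|E|>2|R|$.*

This is a worst-case statement. Individual graphs may need far fewer dimensions.

## 7 Conclusion

An ExpressivE embedding of any graph can be read off from its signed adjacency matrices. This proves full expressiveness (i) without induction, (ii) without a separate stage for self-loops, and (iii) in the optimal number of dimensions when $|E|>2|R|$. A natural next question is which properties of real KGs allow much smaller embeddings.

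## References

R. Abboud, İ. İ. Ceylan, T. Lukasiewicz, and T. Salvatori. BoxE: A box embedding model for knowledge base completion. *NeurIPS*, 2020.

A. Bordes, N. Usunier, A. García-Durán, J. Weston, and O. Yakhnenko. Translating embeddings for modeling multi-relational data. *NeurIPS*, 2013.

V. Charpenay and S. Schockaert. Capturing knowledge graphs and rules with octagon embeddings. *IJCAI*, pp. 3289–3297, 2024. arXiv:2401.16270.

B. Dushnik and E. W. Miller. Partially ordered sets. *American Journal of Mathematics*, 63:600–610, 1941.

V. Gutiérrez-Basulto and S. Schockaert. From knowledge graph embedding to ontology embedding? An analysis of the compatibility between vector space representations and rules. *KR*, 2018.

S. M. Kazemi and D. Poole. SimplE embedding for link prediction in knowledge graphs. *NeurIPS*, 2018.

B. F. Lourenço, H. Morgan, A. Ozaki, A. Pavlović, and E. Sallinger. BoxLitE: A faithful knowledge base embedding based on convex optimization. arXiv:2605.23937, 2026.

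A. Pavlović and E. Sallinger. ExpressivE: A spatio-functional embedding for knowledge graph completion. *ICLR*, 2023. arXiv:2206.04192.

F. S. Roberts. On the boxicity and cubicity of a graph. In *Recent Progress in Combinatorics*, pp. 301–310. Academic Press, 1969.

T. Trouillon, C. R. Dance, É. Gaussier, J. Welbl, S. Riedel, and G. Bouchard. Knowledge graph completion via complex tensor factorization. *Journal of Machine Learning Research*, 18, 2017.

## Appendix A: Proof of Full Expressiveness

**Proof of Theorem 5.1.** Let $A_i$ be the signed adjacency matrix of $r_i$ with its diagonal doubled. That is, $A_i(j,k)=\pm1$ for $j\ne k$ and $A_i(k,k)=\pm2$, where $A_i(j,k)$ is positive iff $r_i(e_j,e_k)\in G$.

Label $|E||R|$ of the dimensions by the pairs $(i,k)$, and put

$$\mathbf e_j(i,k)=A_i(j,k),\qquad \mathbf r_i^t(i,k)=A_i(k,k).$$

Set all widths to 4. Set every remaining parameter to 0, including $\mathbf r_i^t(i',k)$ for $i'\neq i$.

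Fix a triple $r_i(e_j,e_k)$. Each of its inequalities has the form $|x-sy|\le4$, where $x,y$ are entity entries, $s$ is a slope, and $|x|,|y|,|s|\le2$.

- Inequality (1) in dimension $(i,k)$ has left-hand side
$$|A_i(j,k)-A_i(k,k)^2|=4-A_i(j,k).$$
This is at most 4 iff $r_i(e_j,e_k)\in G$.
- In every other inequality, either $s=0$, or $y=A_i(k,l)=\pm1$ for some $l\ne k$. Hence $|x-sy|\le2+2=4$, and the inequality holds.

Thus the triple is true iff it belongs to $G$. $\square$

## Appendix B: Proof of Minimal Dimensionality

Let $n=|E|\ge2$ and $m=|R|$. Adding a dimension in which all parameters are zero changes no truth value. Theorem 6.1 therefore follows from Theorem 5.1 and the next two propositions.

**Proposition B.1 (Lower Bound).** *Some graph over $E$ and $R$ cannot be captured in fewer than $\min\{nm,\binom n2\}$ dimensions.*

**Proof.** Let $G$ contain $r_i(e_j,e_k)$ iff $k\not\equiv j+i\pmod n$, and take an embedding that captures $G$.

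Consider a false triple $r_i(e_j,e_k)$ with $j\ne k$. Some dimension $q$ rejects it. Write $x_l=\mathbf e_l(q)$, and let $P$ be the region of $r_i$ in dimension $q$. Then $(x_j,x_k)\notin P$. For all $l\ne j$, the triple $r_i(e_l,e_k)$ is in $G$, so $(x_l,x_k)\in P$.

Since $P$ is convex, $x_j$ lies outside the convex hull of $\{x_l:l\ne j\}$. So $x_j$ is the strict maximum or the strict minimum of $x_1,\dots,x_n$. Varying the tail shows the same for $x_k$. Hence $q$ determines the unordered pair $\{j,k\}$ as the positions of its maximum and minimum.

It follows that $d$ is at least the number of two-element sets $\{j,k\}$ that occur in false triples. These are the pairs at cyclic distance at most $m$ modulo $n$. There are $nm$ of them if $2m<n$, and $\binom n2$ otherwise. In both cases the count equals $\min\{nm,\binom n2\}$. $\square$

**Proposition B.2 (Many Relations).** *Every graph $G$ over $E$ and $R$ can be captured in $\binom n2$ dimensions.*

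**Proof.** Use one dimension for each pair $a<b$. In it, give $e_a$ the value $1$, $e_b$ the value $-1$, and all other entities the value $0$. Let $g_i(j,k)$ be 1 if $r_i(e_j,e_k)\in G$ and 0 otherwise. With $x$ the head value and $y$ the tail value, give $r_i$ the bands

$$-1-g_i(b,b)\le x+y\le 1+g_i(a,a),$$

$$-1-g_i(a,b)\le y-x\le 1+g_i(b,a).$$

These are Inequalities (1) and (2) with slopes $-1$ and $1$. The centers and widths are the midpoints and half-lengths of the two intervals.

If the head or the tail lies outside $\{e_a,e_b\}$, then $|x+y|\le1$ and $|y-x|\le1$, so this dimension accepts the triple. For the index pairs $(a,a)$, $(b,b)$, $(a,b)$, $(b,a)$, the value of $(x+y,\,y-x)$ is $(2,0)$, $(-2,0)$, $(0,-2)$, $(0,2)$, respectively. Each of these four triples is therefore accepted iff it belongs to $G$.

So every triple of $G$ is accepted in all dimensions. Since $n\ge2$, the head and tail of any triple outside $G$ lie in some $\{e_a,e_b\}$, and that dimension rejects it. $\square$
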